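\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Counterfactual Prediction in a Sparse Directed Network Model with Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model with degree heterogeneity and homophily describes how a network would look if its covariates were changed. The description involves two parameters for each node, none of which can be estimated consistently when degrees are bounded. We show that the whole distribution of the counterfactual network, up to relabelling of its $n$ nodes, can still be learned from one observed network. We work in the directed logistic model with bounded covariates and a bounded, identified homophily parameter, and put no distribution on the node parameters. If expected degrees are bounded and their average is bounded away from zero, a polynomial-time procedure has Wasserstein error of $O(\sqrt n)$ link edits. This rate is minimax optimal, whereas simulating from the maximum likelihood fit can give an error of order $n$. If the largest expected degree is of the same order $\Delta$ as the average and the intervention raises a fixed fraction of the degrees by a fixed factor, the minimax error is $n^{1/2+o(1)}$ exactly when $\Delta=o(\log n)$. Finally, the error can be made negligible relative to the number of links under arbitrary degree heterogeneity, provided that link probabilities tend to zero uniformly and the average degree stays away from zero.
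\end{abstract}

\section{Introduction}

Who is linked to whom in a network depends partly on the individuals, some of whom are more active or more popular than others, and partly on circumstances such as a shared office or a similar age. Circumstances can be changed, and a main reason for separating the two influences is to learn what a change would do. If the lawyers of a firm were moved into one office, how many would be left without friends? How much harder would it become to split their network in two? Such questions concern the structure of a network that has never been observed, and a regression coefficient does not answer them.

We study them in the model of \cite{YJFL}. Let $A=(a_{ij})$ be the adjacency matrix of a directed graph without loops on $[n]=\{1,\dots,n\}$. Its off-diagonal entries are independent, with
\begin{equation}\label{eq:model}
\P(a_{ij}=1)=\frac{\exp(Z_{ij}^\top\gamma+\alpha_i+\beta_j)}{1+\exp(Z_{ij}^\top\gamma+\alpha_i+\beta_j)}.
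\end{equation}
Here $Z_{ij}\in\R^p$ is an observed covariate, $\gamma$ is the homophily parameter, and $\alpha_i,\beta_i$ measure the tendencies of node $i$ to send and to receive links. An intervention replaces $Z_{ij}$ by a known value $\wt Z_{ij}$ and leaves the parameters unchanged. For example, $\wt Z_{ij}=0$ removes homophily. We write $\wt P$ for the distribution of the resulting network. Our aim is to estimate $\wt P$ from $A$.

Since $\wt P$ involves every $\alpha_i$ and $\beta_i$, these parameters cannot simply be eliminated. \cite{YJFL} argued that they deserve inference in their own right, and developed a theory of their maximum likelihood estimator (MLE) when expected degrees are at least a power of $n$ close to one. Their Sina Weibo example shows how far data can be from that regime. Only $2242$ of the $4077$ nodes are kept for the fit. A quarter of these have out-degree at most two, while the largest out-degree is $715$. When a node has a bounded number of links, no method estimates its parameters consistently. Even the histogram of the parameters, which those authors inspect, poses a Poisson deconvolution problem, a type of problem with logarithmic rates \citep{Miao}.

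We show that neither difficulty prevents accurate prediction. The error is measured by the expected number of links that must be added or deleted, after relabelling and under the best coupling, to turn a draw from the estimate into a draw from $\wt P$. Equivalently, it is the largest error in the mean of a graph statistic that changes by at most one when one link changes. With bounded covariates and an identification condition on $\gamma$, our results are as follows.
\begin{enumerate}
\item If the largest and the average expected degree are both of order $\Delta\ge1$, a convex program gives error at most $e^{C\Delta}\sqrt n$ (Theorem \ref{thm:rootn}). At bounded degrees, the counterfactual maximum matching, maximum cut, number of components and all similar quantities, divided by $n$, are thus estimated simultaneously at rate $n^{-1/2}$. The covariates need no smoothness or block structure. The maximum likelihood fit has error of order $n$ even when $\wt Z=Z$ (Proposition \ref{prop:mle}).
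\item If link probabilities tend to zero uniformly and the average degree is bounded below, the error per link can be made to vanish with no further restriction on the degree parameters (Theorem \ref{thm:general}). Hubs and nodes of bounded degree may coexist in any proportion.
\item The rate $\sqrt n$ is optimal. For interventions that raise a fixed fraction of the degrees by a fixed factor, exponential dependence on $\Delta$ is necessary up to $\Delta=\log n$. Above a constant multiple of $\log n$, there are covariates for which no method improves on the rate of the restricted MLE (Theorem \ref{thm:minimax}).
\end{enumerate}

The method does not try to get individual nodes right. It fits a population of nodes in which a randomly chosen member has nearly the correct distribution of counterfactual neighbours. The key step is a comparison inequality showing that this property of one random node controls the distribution of the entire graph.

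\subsection{Literature review}

Consistency and asymptotic normality for degree parameters were established by \cite{CDS}, \cite{YX} and \cite{YLZ} without covariates, and by \cite{YJFL} for model \eqref{eq:model}. \cite{FJTY} obtain optimal estimators in much sparser undirected networks, for nodes whose expected degrees diverge. The homophily parameter can be estimated in sparse networks by conditioning within sets of four nodes \citep{Graham,Jochmans}. We use the estimator of \cite{Jochmans} as our first step. By construction it says nothing about the degree parameters.

Work on counterfactuals in fixed effects models has concentrated on average partial effects, which are averages over pairs of nodes. \cite{FVW} correct their bias in dense arrays, and \cite{ZYan} do so for networks whose fixed effects may diverge logarithmically. Both rely on consistent estimates of the fixed effects. \cite{BD} study exact moment restrictions and find average effects in logit network models harder to handle than coefficients. In binary panels of fixed length, such effects are in general only partially identified \citep{CFHN}. \cite{GLZ} instead give the node effects a Gaussian distribution, and require diverging degrees. We know of no earlier result that estimates the distribution of the counterfactual network, even consistently, with bounded degrees and unmodelled node effects.

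Graphon estimation \citep{KTV} targets the matrix of link probabilities, which cannot be estimated with vanishing relative error at bounded degrees. The edit distance between sparse graphs was studied by \cite{BR}. Several of our tools come from other settings. Extrapolation from Poisson counts goes back to \cite{GT}. Projecting unbiased moment estimates onto the set of valid moments is used by \cite{TKV} and \cite{WY} for mixtures. Resampling nodes is the basis of the bootstrap of \cite{GS}, and \cite{Chatterjee} extended Lindeberg's replacement method to exchangeable variables. One of our lower bounds uses priors with matching moments, as in \cite{CL}.

The rest of the paper is organized as follows. Section \ref{sec:est} defines the loss and the estimator, Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their limits. The proofs are in the appendix.

\section{Estimation of the Counterfactual Network}\label{sec:est}

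We begin with notation. Throughout, $\|Z_{ij}\|$, $\|\wt Z_{ij}\|$ and $\|\gamma\|$ are at most a known constant $K\ge1$, and $B=e^{K^2}$. We fix $\kappa\in(0,1/2]$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $p,K,\kappa$. The out-degree and in-degree of node $i$ are $d_i$ and $b_i$, and $(x)_k=x(x-1)\cdots(x-k+1)$. For all $i,j\in[n]$, including $i=j$, put
\[
q_{ij}=e^{\alpha_i+\beta_j},\qquad u_i=\sum_j q_{ij},\qquad v_j=\sum_i q_{ij},\qquad m=\sum_{i,j}q_{ij}.
\]
Then $q_{ij}=u_iv_j/m$. In a sparse network, $u_i$ and $v_i$ are approximately the expected degrees that node $i$ would have without covariates, and $m$ has the order of the expected number of links.

For distinct $i,j,i',j'$, let $Z_{ij,i'j'}=Z_{ij}+Z_{i'j'}-Z_{ij'}-Z_{i'j}$. Our identification condition is
\begin{equation}\label{eq:ident}
\lambda_{\min}\Big(\sum q_{ij}q_{i'j'}Z_{ij,i'j'}Z_{ij,i'j'}^\top\Big)\ge\kappa m^2,
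\end{equation}
where the sum is over ordered quadruples of distinct nodes. It rules out covariates that are nearly a sender effect plus a receiver effect.

One may wish to keep track of attributes such as gender or office. We therefore fix a partition of $[n]$ into $G$ groups $g$, of sizes $n_g$, and put
\[
\nu_n=\sum_g\sqrt{n_g},\qquad\text{so that}\qquad \sqrt n\le\nu_n\le\sqrt{nG}.
\]
The partition need not be related to the covariates, and the basic case is $G=1$. Let $\cF$ be the class of functions of a directed graph that are invariant under permutations of nodes within groups and change by at most one when a link is added or deleted. Its members include the number of links from one group to another, the number of nodes of a given out-degree, the number of weak components, and the sizes of a maximum matching, a maximum cut and a minimum feedback arc set. For distributions $P,Q$ on graphs, write $Pf$ for the mean of $f$ under $P$ and define
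\begin{equation}\label{eq:W}
W(P,Q)=\sup_{f\in\cF}|Pf-Qf|=\min_{A\sim P,\,A'\sim Q}\E\min_\tau\sum_{i\ne j}|a_{ij}-a'_{\tau(i)\tau(j)}|.
\end{equation}
The outer minimum is over couplings, $\tau$ ranges over permutations within groups, and the second equality is Kantorovich duality.

Suppose that an upper bound $\Delta$ on all $u_i$ and $v_i$ is given. The estimator has four steps.

\medskip\noindent\textit{Step 1: estimate homophily.} Let $\wh\gamma$ minimize the convex function
\begin{equation}\label{eq:quad}
\sum a_{ij}a_{i'j'}(1-a_{ij'})(1-a_{i'j})\log\{1+\exp(-Z_{ij,i'j'}^\top\gamma)\}
\end{equation}
over $\|\gamma\|\le K$. Put $\wh w_{ij}=\exp(\wt Z_{ij}^\top\wh\gamma)$, with the convention $\wt Z_{ii}=0$.

\medskip\noindent\textit{Step 2: remove the old covariates.} Keep each link $i\to j$ independently with probability $B^{-1}\exp(-Z_{ij}^\top\wh\gamma)$. Let $x_i$ and $y_i$ be the out-degree and in-degree of $i$ in the thinned network, and put $\wh m=\max\{B\sum_ix_i,\ \kappa n\Delta\}$.

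\medskip\noindent\textit{Step 3: fit a population.} For $k,l\ge0$, a tuple $J=(j_1,\dots,j_k;j'_1,\dots,j'_l)\in[n]^{k+l}$ and a matrix $w$, write
\[
w_i(J)=w_{ij_1}\cdots w_{ij_k}\,w_{j'_1i}\cdots w_{j'_li}.
\]
A \emph{population} is a list $\pi=(\pi_i)$ of probability distributions on $[0,\Delta]^2$. Its \emph{star moments} and their empirical versions are
\begin{equation}\label{eq:moments}
M^g_{kl}(\pi)(J)=\sum_{i\in g}\wh w_i(J)\int u^kv^l\,d\pi_i,\qquad
\wh M^g_{kl}(J)=\sum_{i\in g}\wh w_i(J)\,B^{k+l}(x_i)_k(y_i)_l.
\end{equation}
With $D=16B^5\Delta$, give arrays $M=(M_{kl})$ the Hilbert norm
\[
\|M\|_\cH^2=\sum_{k,l\ge0}\frac1{k!\,l!\,(nD)^{k+l}}\sum_{J}M_{kl}(J)^2.
\]
For each $g$, choose $(\wh\pi_i)_{i\in g}$ to minimize $\|M^g(\pi)-\wh M^g\|_\cH$, up to an additive error of one, among distributions supported on the grid in $[0,\Delta]^2$ of mesh $\Delta/\lceil\sqrt n\rceil$.

\medskip\noindent\textit{Step 4: generate.} Independently for each node $i$, draw a label $I_i$ uniformly from its group and then draw $(U_i,V_i)$ from $\wh\pi_{I_i}$. We call $(I_i,U_i,V_i)$ the \emph{type} of $i$. Given the types, include the links $i\to j$ independently with probabilities $\min\{1,U_iV_j\wh w_{I_iI_j}/\wh m\}$. The estimator $\wh P$ is the distribution of this graph given the output of Steps 1--3.

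\medskip
The arrays in Step 3 never have to be formed. The inner product of the arrays $(u^kv^l\wh w_i(J))$ and $(u'^kv'^l\wh w_{i'}(J))$ is
\[
\exp\Big\{\frac{uu'(\wh w\wh w^\top)_{ii'}+vv'(\wh w^\top\wh w)_{ii'}}{nD}\Big\},
\]
and inner products with $\wh M^g$ are finite sums involving the same two matrices. Step 3 is therefore a convex quadratic program in $O(n^2)$ variables.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Comparison of networks through star moments}

The following lemma is the basis of our upper bounds for sparse networks. To accommodate hubs later, we allow some nodes to be exempt from resampling.

Fix a set $\cL\subset[n]$, numbers $H,\wh m>0$ and a matrix $\wh w$ with entries in $[0,B]$. Let $(u_i^\circ,v_i^\circ)$, $i\in[n]$, be nonnegative pairs that lie in $[0,H]^2$ for $i\in\cL$. Let $P^\circ$ be the distribution with independent links of probabilities $\min\{1,u_i^\circ v_j^\circ\wh w_{ij}/\wh m\}$. For $i\in\cL$, let $\pi_i^\circ$ be the point mass at $(u_i^\circ,v_i^\circ)$ and let $\pi_i$ be any distribution on $[0,H]^2$. Define $Q_\pi$ as in Step 4, except that a node in $g\cap\cL$ draws its label from $g\cap\cL$, and a node $i\notin\cL$ has the fixed type $(i,u_i^\circ,v_i^\circ)$. In the definition of $M^g_{kl}(\pi)$, restrict the sum to $g\cap\cL$. Finally, put
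\[
c_i=\begin{cases}H,&i\in\cL,\\ \max(u_i^\circ,v_i^\circ),&i\notin\cL,\end{cases}
\qquad \Lambda=\frac{\sum_ic_i}{\wh m},\qquad \varepsilon=\frac{\max_ic_i}{\wh m}.
\]
Let $\|M_{kl}\|_1$ be the mean of $|M_{kl}(J)|$ when the entries of $J$ are independent, with probabilities proportional to $c_1,\dots,c_n$.

\begin{lemma}\label{lem:compare}
If $BH\varepsilon\le1$, then
\[
W(P^\circ,Q_\pi)\le\sum_g\sum_{k,l\ge0}\frac{(2\Lambda)^{k+l}}{k!\,l!}\,\|M^g_{kl}(\pi)-M^g_{kl}(\pi^\circ)\|_1+e^{8BH\Lambda}(2\nu_n+BHn\varepsilon).
\]
\end{lemma}

The right side involves the unknown pairs in $\cL$ only through sums over whole groups. Errors at different nodes can therefore cancel, although $W$ measures nonlinear and global features of the graph.

\subsection{Accuracy of prediction}

We first give the rate for the estimator of Section \ref{sec:est}. After thinning, $x_i$ and $y_i$ are nearly Poisson with means $u_i/B$ and $v_i/B$. Hence $\wh M^g$ is nearly unbiased for the true star moments, with fluctuations of order $\sqrt{n_g}$. Lemma \ref{lem:compare} carries this rate over to the network.

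\begin{theorem}\label{thm:rootn}
Let $\Delta\ge1$. Assume \eqref{eq:ident}, $\max_i\max(u_i,v_i)\le\Delta$ and $m\ge\kappa n\Delta$. Then
\[
\E\,W(\wh P,\wt P)=\E\sup_{f\in\cF}|\wh Pf-\wt Pf|\le e^{C\Delta}\nu_n.
\]
In particular, the error is $O(\sqrt n)$ when $\Delta$ and $G$ are bounded.
\end{theorem}

\begin{remark}
For $\wt A\sim\wt P$ and $f\in\cF$, the Efron--Stein inequality gives $\mathrm{Var}\,f(\wt A)\le Bm$. So for bounded $\Delta$ and $G$, $\wh Pf$ predicts the realized value $f(\wt A)$ within $O_p(\sqrt n)$. The total number of links already fluctuates on this scale. Knowledge of all the parameters would therefore improve the worst-case prediction error over $\cF$ by only a constant factor.
\end{remark}

The usual way to predict from \eqref{eq:model} is to simulate from the fitted model. At bounded degrees the MLE fails to exist with probability tending to one, since some nodes have degree zero, but its degree equations can be solved to any accuracy. Such a fit treats the noise in the observed degrees as heterogeneity, and simulation then adds noise a second time.

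\begin{proposition}\label{prop:mle}
Assume the conditions of Theorem \ref{thm:rootn} with $\Delta$ fixed, and let $\wt Z=Z$. Let $\check P$ be any fit of model \eqref{eq:model} with $\|\check\gamma\|\le K$ whose expected out-degrees and in-degrees are all within $1/n$ of the observed ones. Then $W(\check P,\wt P)\ge cn$ with probability tending to one, where $c>0$ may also depend on $\Delta$.
\end{proposition}

Next we remove the bound on degree heterogeneity. Nodes with many links are estimated individually and keep their labels. The remaining nodes are fitted as a population, using bounded statistics in place of factorial moments.

\begin{theorem}\label{thm:general}
Let $\epsilon_n\to0$ and $G\le n/(\log n)^3$. There is an estimator $\wh P$ such that
\[
W(\wh P,\wt P)/m\stackrel{p}{\longrightarrow}0,
\]
uniformly over all parameters that satisfy \eqref{eq:ident}, $m\ge\kappa n$ and $\max_{i,j}q_{ij}\le\epsilon_n$.
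\end{theorem}

\subsection{Minimax rates}

For $1\le\Delta\le n$, define
\[
\Theta(\Delta)=\{(\gamma,\alpha,\beta):\ \|\gamma\|\le K,\ \ \kappa\Delta/n\le q_{ij}\le\Delta/n\text{ for all }i,j\}
\]
and $R_n(\Delta)=\inf_{\wh P}\sup_{\Theta(\Delta)}\E\,W(\wh P,\wt P)$, where the infimum is over all estimators. We impose the design condition
\begin{equation}\label{eq:design}
\lambda_{\min}\Big(n^{-4}\sum Z_{ij,i'j'}Z_{ij,i'j'}^\top\Big)\ge\kappa.
\end{equation}
It implies that all of $\Theta(\Delta)$ satisfies the conditions of Theorem \ref{thm:rootn}, with $\kappa^3$ in place of $\kappa$.

\begin{theorem}\label{thm:minimax}
Let $n\ge C$ and $1\le\Delta\le n$.
\begin{enumerate}
\item[(a)] For every partition and all covariates satisfying \eqref{eq:design},
\[
c\sqrt\Delta\,\nu_n\le R_n(\Delta)\le\min\{e^{C\Delta}\nu_n,\ Cn\sqrt\Delta\}.
\]
The bound $Cn\sqrt\Delta$ is achieved by plugging in the MLE restricted to $\Theta(\Delta)$.
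\item[(b)] Suppose that for some $\gamma$ with $\|\gamma\|\le K$, at least $\kappa n$ nodes $i$ satisfy
\[
\sum_{j\ne i}e^{\wt Z_{ij}^\top\gamma}\ge(1+\kappa)\sum_{j\ne i}e^{Z_{ij}^\top\gamma}.
\]
Then $R_n(\Delta)\ge c\sqrt n\exp\{c\min(\Delta,\log n)\}$.
\item[(c)] For $p=1$ there are covariates $Z_{ij}=\wt Z_{ij}\in\{-1,1\}$, satisfying \eqref{eq:design}, for which $R_n(\Delta)\ge cn\sqrt\Delta$ whenever $\Delta\ge C\log n$.
\end{enumerate}
\end{theorem}

\begin{remark}
For bounded $\Delta$, part (a) gives $R_n(\Delta)\asymp\sum_g\sqrt{n_g}$ for every design satisfying \eqref{eq:design}. If each node is its own group, this is of order $n$, so some relabelling is indispensable. Under \eqref{eq:design} and the hypothesis of (b), with $G$ bounded, $R_n(\Delta)=n^{1/2+o(1)}$ if and only if $\Delta=o(\log n)$. The scale $\log n$ is also where nodes of degree zero disappear. Thus the nearly parametric rate holds only in networks too sparse for the unrestricted MLE to exist.
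\end{remark}

\section{Discussion}\label{sec:disc}

In model \eqref{eq:model}, consistent estimation of the degree parameters is not needed for predicting the effect of covariates on network structure. At bounded degrees, one network determines all the counterfactual means $\wt Pf$, $f\in\cF$, at the parametric rate.

The results have limits. They use the independence of links, the boundedness of covariates, and the assumption that the intervention leaves the parameters unchanged. The constants in the exponents of Theorems \ref{thm:rootn} and \ref{thm:minimax}(b) do not match, Theorem \ref{thm:general} gives no rate, and we have not studied finite-sample performance numerically. The size of the largest strong component is not in $\cF$ and is not covered. Theorem \ref{thm:minimax}(c) concerns simultaneous estimation over $\cF$ under particular covariates, which are irregular enough to reveal the identities of the nodes. Faster rates may hold at large degrees for categorical covariates. Limit distributions for $\wh Pf$, and extensions to reciprocity and transitivity, remain open.

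\section{Appendix: Proofs for theorems}

We use the Efron--Stein, bounded differences and Bernstein inequalities \citep{BLM}, and the methods of Assouad, Fano and two fuzzy hypotheses \citep[Chapter 2]{Tsybakov}. We also use the Poisson Poincar\'e inequality. If $N$ has independent coordinates $N_e\sim\Poi(\lambda_e)$, then
\begin{equation}\label{eq:poincare}
\E\|F(N)-\E F(N)\|^2\le\sum_e\lambda_e\,\E\|F(N+1_e)-F(N)\|^2.
\end{equation}
It extends from real to Hilbert-valued $F$ by summing over coordinates.

\subsection{Proof of Lemma \ref{lem:compare}}

Fix $f\in\cF$. We change the distribution of the types one node at a time.

\medskip\noindent\textit{The effect of one node.} Let $i\in\cL$ and condition on all types. Since $BH\varepsilon\le1$, the truncation at one is inactive for links at $i$. Average $f$ over the links not incident to $i$, whose distribution does not involve the type of $i$. The result is a $1$-Lipschitz function of the $2(n-1)$ link indicators at $i$. Write it as
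\[
\sum_{S,T\subset[n]\setminus\{i\}}f_{S,T}\prod_{j\in S}a_{ij}\prod_{j\in T}a_{ji}.
\]
The coefficients depend only on the other types. Every nonconstant coefficient is an iterated difference, so $|f_{S,T}|\le2^{k+l}$, where $k=|S|$ and $l=|T|$. The conditional mean of the corresponding monomial is
\[
U_i^kV_i^l\,\wh w_{I_i}(I_S;I_T)\prod_{j\in S}\frac{V_j}{\wh m}\prod_{j\in T}\frac{U_j}{\wh m},
\]
where $I_S=(I_j)_{j\in S}$. Suppose that the joint distribution of the other types is kept, and the conditional distribution of the type of $i$ is changed from $\mu$ to $\mu'$. As $U_j,V_j\le c_j$, the mean of $f$ changes by at most
\begin{equation}\label{eq:one}
\sum_{S,T}\ \prod_{j\in S}\frac{2c_j}{\wh m}\prod_{j\in T}\frac{2c_j}{\wh m}\ \E\Big|\int u^kv^l\,\wh w_h(I_S;I_T)\,d(\mu-\mu')(h,u,v)\Big|.
\end{equation}
The integrand lies in $[0,(BH)^{k+l}]$.

\medskip\noindent\textit{From $P^\circ$ to $Q_{\pi^\circ}$.} By invariance, $P^\circ f$ is unchanged if labels are assigned by a uniform random permutation within each $g\cap\cL$, with $(U_i,V_i)=(u^\circ_{I_i},v^\circ_{I_i})$. Treat the groups in turn. Order the $n'$ nodes of $g\cap\cL$, and replace their labels by independent uniform ones, from the last node to the first.

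When node $i$ is reached, the later labels are already independent. Given the other types, its label is therefore uniform on the set $\mathcal R$ of labels not used by earlier nodes. The size $r=|\mathcal R|$ runs through $1,\dots,n'$. Given only $(I_S;I_T)$, the set $\mathcal R$ is a uniform sample of size $r$, without replacement, from $g\cap\cL$ with at most $k+l$ labels removed. Bounding the standard deviation and the bias of a sample mean, we see that the expectation in \eqref{eq:one} is at most
\[
(BH)^{k+l}\{r^{-1/2}+(k+l)/n'\}\le(2BH)^{k+l}r^{-1/2}.
\]
Hence \eqref{eq:one} is at most $r^{-1/2}\prod_j(1+4BHc_j/\wh m)^2\le r^{-1/2}e^{8BH\Lambda}$. Summing over $r$ and $g$ gives
\[
|P^\circ f-Q_{\pi^\circ}f|\le2\nu_ne^{8BH\Lambda}.
\]

\medskip\noindent\textit{From $Q_{\pi^\circ}$ to $Q_\pi$.} The types are now independent. Replace $\pi^\circ$ by $\pi$ at one node after another, which does not affect the distribution of the labels. For $i\in g\cap\cL$, the integral in \eqref{eq:one} equals $\delta_{kl}(I_S;I_T)/n'$, where $\delta_{kl}=M^g_{kl}(\pi^\circ)-M^g_{kl}(\pi)$.

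Consider first the disjoint pairs $S,T$ of sizes $k,l$. Their sum is $1/(k!\,l!)$ times a sum over ordered tuples of distinct nodes. The labels of distinct nodes are independent, and $\sum_jc_j\P(I_j=h)=c_h$ for every $h$. Expand the expectation over the values of the labels, and then drop the requirement that the nodes be distinct. This bounds the contribution of these pairs by
\[
\frac1{n'}\,\frac{(2\Lambda)^{k+l}}{k!\,l!}\,\|\delta_{kl}\|_1.
\]
The pairs with $S\cap T\ne\emptyset$, of all sizes, contribute at most
\[
\sum_j\Big(\frac{2BHc_j}{\wh m}\Big)^2e^{4BH\Lambda}\le BH\varepsilon\cdot4BH\Lambda\,e^{4BH\Lambda}\le BH\varepsilon\,e^{8BH\Lambda}.
\]
Summing over $i\in\cL$ proves the lemma. \qed

\subsection{The homophily estimate and the thinned degrees}

We need a moment bound, for fixed covariates and parameters, on the estimator of \cite{Jochmans}.

\begin{lemma}\label{lem:gamma}
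If \eqref{eq:ident} holds, $m\ge1$ and $\max q_{ij}\le1$, then $\E\|\wh\gamma-\gamma\|^2\le C/m$.
\end{lemma}

\begin{proof}
Write $\chi_{ij,i'j'}=a_{ij}a_{i'j'}(1-a_{ij'})(1-a_{i'j})$. Consider any linear combination of these indicators with bounded coefficients. Switching $a_{ij}$ changes it by at most $C(\sum_hd_h+d_ib_j)$, where the degrees are computed without $a_{ij}$. These versions of $d_i$ and $b_j$ are independent. Since $1$, $u_i$, $v_j$ and $u_iv_j=mq_{ij}$ are all at most $m$, the change has second moment at most $Cm^2$. By the Efron--Stein inequality, the linear combination has variance at most $Cm^3$.

Interchanging $j$ and $j'$ changes the sign of $Z_{ij,i'j'}$, and $\E\chi_{ij,i'j'}=\exp(Z_{ij,i'j'}^\top\gamma)\,\E\chi_{ij',i'j}$. It follows that the gradient $\nabla$ of \eqref{eq:quad} at the true $\gamma$ has mean zero, so $\E\|\nabla\|^2\le Cm^3$. On the ball of radius $K$, the Hessian is at least $c\sum\chi_{ij,i'j'}Z_{ij,i'j'}Z_{ij,i'j'}^\top$. We have $\E\chi_{ij,i'j'}\ge cq_{ij}q_{i'j'}$. By \eqref{eq:ident} and Chebyshev's inequality, this matrix has smallest eigenvalue at least $cm^2$, except on an event of probability at most $C/m$. Off that event $\|\wh\gamma-\gamma\|\le C\|\nabla\|/m^2$, and on it $\|\wh\gamma-\gamma\|\le2K$.
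\end{proof}

Under the same conditions, we couple the thinned degrees with Poisson variables. Carry out Step 2 with independent uniform variables, and let $(x_i^*,y_i^*)$ be the degrees obtained from the same uniforms with $\gamma$ in place of $\wh\gamma$. Then
\begin{equation}\label{eq:c1}
\E\big(|x_i-x_i^*|+|y_i-y_i^*|\ \big|\ A\big)\le C(d_i+b_i)\|\wh\gamma-\gamma\|.
\end{equation}
With the true $\gamma$, the retained links are independent and have probabilities $q_{ij}/B+O(q_{ij}^2)$. They can be coupled with independent $N_{ij}\sim\Poi(q_{ij}/B)$, with expected absolute differences at most $Cq_{ij}^2$. Take further independent $N_{ii},N'_{ii}\sim\Poi(q_{ii}/B)$ and put
\[
X_i=N_{ii}+\sum_{j\ne i}N_{ij},\qquad Y_i=N'_{ii}+\sum_{j\ne i}N_{ji}.
\]
For each $i$, the variables $X_i\sim\Poi(u_i/B)$ and $Y_i\sim\Poi(v_i/B)$ are independent. Each Poisson point contributes to at most two nodes, and
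\begin{equation}\label{eq:c2}
\E(|x_i^*-X_i|+|y_i^*-Y_i|)\le C(1+u_i+v_i)\max_{h,j}q_{hj}.
\end{equation}
Summing \eqref{eq:c1} and \eqref{eq:c2}, and using Lemma \ref{lem:gamma} and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:c3}
\E\sum_i(|x_i-X_i|+|y_i-Y_i|)\le C\sqrt m+C(n+m)\max_{h,j}q_{hj}.
\end{equation}
Below, $\wt w_{ij}=\exp(\wt Z_{ij}^\top\gamma)$. The link probabilities of $\wt P$ are $q_{ij}\wt w_{ij}+O(q_{ij}^2)$. We repeatedly use the fact that, for two distributions with independent links, $W$ is at most the sum of the absolute differences of the link probabilities.

\subsection{Proof of Theorem \ref{thm:rootn}}

Since $W\le n^2$, we may assume that $n$ is large and $\Delta\le\log n$. Then $q_{ij}\le\Delta/(\kappa n)\le1$, and Lemma \ref{lem:gamma} applies. Let $T_i(x,y;w)$ and $S_i(u,v;w)$ be the arrays with entries $B^{k+l}(x)_k(y)_lw_i(J)$ and $u^kv^lw_i(J)$, respectively.

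\medskip\noindent\textit{Size of the summands.} Put $z=B^4/D=1/(16B\Delta)$ and
\[
\Psi(x)=\sum_k\frac{(x)_k^2\,z^k}{k!},\qquad \Phi(x,y)=(x+1)(y+1)\sqrt{\Psi(x)\Psi(y)}.
\]
If $w$ has entries in $[0,B]$, then $\|T_i(x,y;w)\|_\cH^2\le\Psi(x)\Psi(y)$. On the nonnegative integers, $\Psi$ is increasing and satisfies
\[
\Psi(x+1)\le1+z(x+1)^2\Psi(x),\qquad (x+1)^2\Psi(x)\le8^x\sum_k(x)_kz^k.
\]
If $X$ is Poisson, or a sum of independent Bernoulli variables, with mean $\lambda\le B\Delta$, then differentiating its generating function gives $\E\{8^X(X)_k\}\le(8\lambda)^ke^{7\lambda}$. Since $8\lambda z\le1/2$, and $d_i$ is independent of $b_i$,
\begin{equation}\label{eq:Phi}
\E\,\Phi(d_i,b_i)^2+\E\,\Phi(X_i,Y_i)^2\le e^{C\Delta}.
\end{equation}

\medskip\noindent\textit{Reduction to Poisson degrees.} We have $|\wh w_i(J)-\wt w_i(J)|\le C(k+l)B^{k+l}\|\wh\gamma-\gamma\|$, and the entries of $T_i(x,y;w)$ vanish when $k+l>x+y$. Thinned degrees do not exceed the original ones. Therefore \eqref{eq:c1}, \eqref{eq:Phi} and Lemma \ref{lem:gamma} give
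\[
\E\|T_i(x_i,y_i;\wh w)-T_i(x_i^*,y_i^*;\wt w)\|_\cH\le C\,\E\{\|\wh\gamma-\gamma\|\Phi(d_i,b_i)\}\le e^{C\Delta}/\sqrt n.
\]
By \eqref{eq:c2}, the pairs $(x_i^*,y_i^*)$ and $(X_i,Y_i)$ differ with probability at most $C\Delta^2/n$. By \eqref{eq:Phi} and the Cauchy--Schwarz inequality,
\[
\E\|T_i(x_i^*,y_i^*;\wt w)-T_i(X_i,Y_i;\wt w)\|_\cH\le e^{C\Delta}/\sqrt n.
\]
Moreover, $\sum_{k,l}(k+l)^2(B^2\Delta^2/D)^{k+l}/(k!\,l!)\le e^{C\Delta}$. Hence $S_i(u,v;\wt w)$ is Lipschitz in $(u,v,\gamma)$, for $u,v\in[0,\Delta]$ and $\|\gamma\|\le K$, with constant $e^{C\Delta}$. Replacing $\wt w$ by $\wh w$ in $S_i$, or rounding $(u,v)$ to the grid, thus costs at most $e^{C\Delta}/\sqrt n$ in expected norm.

\medskip\noindent\textit{Fluctuations.} The Poisson factorial moments give $\E\,T_i(X_i,Y_i;\wt w)=S_i(u_i,v_i;\wt w)$. The Poisson points that contribute to group $g$ have total mean at most $2n_g\Delta$. Adding a point changes at most two summands, each by at most $C\Phi(X_i,Y_i)$. By \eqref{eq:poincare} and \eqref{eq:Phi},
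\[
\E\Big\|\sum_{i\in g}\{T_i(X_i,Y_i;\wt w)-S_i(u_i,v_i;\wt w)\}\Big\|_\cH^2\le e^{C\Delta}n_g.
\]
Let $\pi_i^\circ$ be the point mass at $(u_i,v_i)$. As $n_g/\sqrt n\le\sqrt{n_g}$, these bounds yield $\E\|\wh M^g-M^g(\pi^\circ)\|_\cH\le e^{C\Delta}\sqrt{n_g}$. The rounded version of $\pi^\circ$ is feasible in Step 3, so the triangle inequality gives
\begin{equation}\label{eq:fit}
\E\|M^g(\wh\pi)-M^g(\pi^\circ)\|_\cH\le e^{C\Delta}\sqrt{n_g}.
\end{equation}

\medskip\noindent\textit{Conclusion.} Apply Lemma \ref{lem:compare}, conditionally on Steps 1--3, with $\cL=[n]$ and $H=\Delta$. Then $\Lambda\le1/\kappa$, $\varepsilon\le1/(\kappa n)$, and $\|\cdot\|_1$ refers to uniform tuples. By the Cauchy--Schwarz inequality, every array satisfies
\[
\sum_{k,l}\frac{(2\Lambda)^{k+l}}{k!\,l!}\|M_{kl}\|_1\le e^{4\Lambda^2D}\|M\|_\cH.
\]
With \eqref{eq:fit}, this gives $\E\,W(P^\circ,\wh P)\le e^{C\Delta}\nu_n$. Finally, $m/\wh m\le1/\kappa$, so comparing link probabilities gives
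\[
W(P^\circ,\wt P)\le C\Big(|\wh m-m|+m\|\wh\gamma-\gamma\|+\sum q_{ij}^2\Big).
\]
Since $\sum_iX_i\sim\Poi(m/B)$, inequality \eqref{eq:c3} and Lemma \ref{lem:gamma} bound the mean of the right side by $C(\sqrt{n\Delta}+\Delta^2)$. The theorem follows. \qed

\subsection{Proof of Proposition \ref{prop:mle}}

Let $f\in\cF$ count the nodes of out-degree zero, and let $\mathcal I=\{i:d_i=1\}$. At least $\kappa n/2$ nodes have $\kappa\Delta/2\le u_i\le\Delta$, and the out-degrees are independent. So, with probability tending to one, $|\mathcal I|\ge cn$, $|f(A)-\wt Pf|\le n^{2/3}$ and $\max_jb_j\le\sqrt n$. We work on this event.

Write $\check p_{ij}$ and $o_{ij}$ for the fitted probabilities and odds. We claim that $\check p_{ij}\le1/2$ for all $i\in\mathcal I$ and $j\ne i$. If this fails for $(i,j)$, the other probabilities in row $i$ sum to at most $2/3$, so $\sum_{j'\ne i,j}o_{ij'}\le2\le2o_{ij}$. Ratios of odds in two rows agree up to a factor $B^4$. Every $i'\in\mathcal I\setminus\{i,j\}$ therefore satisfies
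\[
1/2\le\sum_{j'\ne i'}\check p_{i'j'}\le\check p_{i'i}+\check p_{i'j}+2B^4o_{i'j},
\]
which forces $\check p_{i'i}+\check p_{i'j}\ge c$. Summing over $i'$ gives $b_i+b_j\ge cn$, a contradiction for large $n$.

Under $\check P$, a node in $\mathcal I$ thus has out-degree zero with probability at least $e^{-3}$. A node with $d_i=0$ has out-degree zero with probability at least $1-1/n$. Hence $\check Pf\ge f(A)-1+e^{-3}|\mathcal I|\ge\wt Pf+cn$. \qed

\subsection{Proof of Theorem \ref{thm:general}}

Fix $\eta\in(0,1)$. We construct an estimator with $\P\{W(\wh P,\wt P)>4\eta m\}\le\eta+o(1)$, uniformly over the parameters. Letting $\eta$ decrease sufficiently slowly with $n$ then proves the theorem. The construction uses constants $H,k_0,\eta'$, chosen in this order and not depending on $n$ or the parameters.

Perform Steps 1 and 2 with $\wh m=\max\{B\sum x_i,\kappa n\}$. By \eqref{eq:c3},
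\begin{equation}\label{eq:small}
\sum_i(|x_i-X_i|+|y_i-Y_i|)=o_p(m),\qquad \wh m/m=1+o_p(1).
\end{equation}
Let $\cL=\{i:B(x_i+y_i)\le H/2\}$, and define
\[
(u_i^\circ,v_i^\circ)=\begin{cases}(u_i\wedge H,\ v_i\wedge H),&i\in\cL,\\ (Bx_i,\ By_i),&i\notin\cL.\end{cases}
\]
The pairs outside $\cL$ are observed, so $Q_\pi$ can be formed from the data for any $\pi$.

\medskip\noindent\textit{Comparison of $P^\circ$ with $\wt P$.} Put $e_i=|Bx_i-u_i|+|By_i-v_i|$. For every node, $|u_i^\circ-u_i|+|v_i^\circ-v_i|\le e_i$. Suppose that $u_i+v_i\le H/4$. Then the left side is zero if $i\in\cL$, while $e_i>H/4$ if $i\notin\cL$. In all cases, therefore,
\[
|u_i^\circ-u_i|+|v_i^\circ-v_i|\le e_i1\{u_i+v_i>H/4\}+2(e_i-H/8)_+.
\]
By \eqref{eq:small}, replacing $e_i$ by $e_i'=|BX_i-u_i|+|BY_i-v_i|$ changes the sum of the right sides by $o_p(m)$. We have $\E e_i'^2\le C(u_i+v_i)$ and $(e-H/8)_+\le2e^2/H$. Thus, for $H\ge1$, the quantity
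\[
\delta=m^{-1}\sum_i(|u_i^\circ-u_i|+|v_i^\circ-v_i|)
\]
is at most $o_p(1)$ plus a nonnegative variable of mean at most $C/\sqrt H$. Comparing link probabilities gives $W(P^\circ,\wt P)\le Cm(\delta+\delta^2)+o_p(m)$. Choose $H$ so that this is at most $\eta m$ with probability at least $1-\eta-o(1)$.

\medskip\noindent\textit{Reduction to finitely many moments.} In Lemma \ref{lem:compare} we have $\Lambda\le H/\kappa+2$. Some $v_j$ is at least $\kappa$, so $u_i/m=q_{ij}/v_j\le\epsilon_n/\kappa$ for all $i$, and likewise for $v_i/m$. Also $\max e_i\le(\sum e_i'^2)^{1/2}+o_p(m)=o_p(m)$. Hence $\varepsilon=o_p(1)$. The lemma thus applies with probability tending to one, and its last term is $o_p(m)$. Since $\sum_g\|M^g_{kl}(\pi)-M^g_{kl}(\pi^\circ)\|_1\le n(BH)^{k+l}$, we can choose $k_0$ so that the terms with $k+l>k_0$ contribute at most $\eta m$, whatever $\pi$ is.

\medskip\noindent\textit{Estimation of these moments.} Let $X\sim\Poi(u/B)$ and $Y\sim\Poi(v/B)$ be independent. The function
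\[
\psi_{kl}(u,v)=(u\wedge H)^k(v\wedge H)^l\,\P\{B(X+Y)\le H/2\}
\]
is continuous on $[0,\infty)^2$ and vanishes at infinity. The functions $u^xv^ye^{-(u+v)/B}$, for integers $x,y\ge0$, span a uniformly dense subspace of such functions. Indeed, a finite signed measure that annihilates all of them has a Laplace transform with zero Taylor series at $(1/B,1/B)$, and so is zero. Hence there is a finitely supported $\varphi_{kl}$ with $\sup_{u,v}|\E\varphi_{kl}(X,Y)-\psi_{kl}(u,v)|\le\eta'$. Redefine
\[
\wh M^g_{kl}(J)=\sum_{i\in g}\varphi_{kl}(x_i,y_i)\wh w_i(J).
\]
Let $\wh\pi$ minimize $\sum_g\sum_{k+l\le k_0}\max_J|M^g_{kl}(\pi)(J)-\wh M^g_{kl}(J)|$ over distributions $\pi_i$ on $[0,H]^2$, $i\in\cL$. Set $\wh P=Q_{\wh\pi}$.

To bound the criterion at $\pi^\circ$, write $\wh M^g_{kl}(J)-M^g_{kl}(\pi^\circ)(J)=\sum_{i\in g}h_i(x_i,y_i)\wh w_i(J)$, where
\[
h_i(x,y)=\varphi_{kl}(x,y)-(u_i\wedge H)^k(v_i\wedge H)^l\,1\{B(x+y)\le H/2\}.
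\]
The functions $h_i$ are nonrandom, uniformly bounded and supported on one finite set, and $|\E h_i(X_i,Y_i)|\le\eta'$. By \eqref{eq:small} and Lemma \ref{lem:gamma}, we may replace $(x_i,y_i,\wh w)$ by $(X_i,Y_i,\wt w)$ at a total cost of $o_p(m)$. We may also drop the nodes with $u_i+v_i>\log n$ at a cost of $o_p(n)$, since $\P\{h_i(X_i,Y_i)\ne0\}=o(1)$ uniformly over them.

The remaining sum for group $g$ has mean at most $B^{k_0}\eta'n_g$ in absolute value. It is a function of a Poisson number $N$ of independent, identically distributed points, where $\E N\le n_g\log n$. Adding or moving a point changes it by at most a constant $C'$ that does not depend on $n$. Given $N$, the bounded differences inequality shows that the expected maximum, over at most $n^{k_0}$ tuples, of its deviation from its conditional mean is $O(\sqrt{N\log n})$. The conditional means are $C'$-Lipschitz in $N$. The expected maximal deviation from the unconditional mean is therefore $O(\sqrt{n_g}\log n)$. Its sum over $g$ is $O(\sqrt{nG}\log n)=o(n)$.

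The criterion at $\pi^\circ$ is thus at most $(k_0+1)^2B^{k_0}\eta'n+o_p(m)$. By minimality and the triangle inequality, the terms with $k+l\le k_0$ in Lemma \ref{lem:compare} sum to at most $2e^{4\Lambda}$ times this bound. For small $\eta'$, this is at most $\eta m+o_p(m)$. Adding the contributions completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

\noindent\textit{Part (a), upper bounds.} The first is Theorem \ref{thm:rootn}. For the second, let $\eta=(Z_{ij}^\top\gamma+\alpha_i+\beta_j)_{i\ne j}$, and let $\check\eta,\check\gamma$ correspond to the MLE over $\Theta(\Delta)$. All observed and counterfactual linear predictors lie in $\log(\Delta/n)+[-C,C]$, where the derivative of the logistic function is of order $\Delta/n$. Comparing the likelihoods at $\check\eta$ and $\eta$ gives
\[
c(\Delta/n)\|\check\eta-\eta\|^2\le\langle A-\E A,\check\eta-\eta\rangle\le\|\Pi(A-\E A)\|\,\|\check\eta-\eta\|,
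\]
where $\Pi$ projects onto the space of linear predictors. This space has dimension at most $2n+p$, so $\E\|\Pi(A-\E A)\|^2\le C\Delta$ and $\E\|\check\eta-\eta\|\le Cn/\sqrt\Delta$. The node effects cancel in the alternating sum over a quadruple, so \eqref{eq:design} gives $\kappa\|\check\gamma-\gamma\|^2\le16n^{-2}\|\check\eta-\eta\|^2$. The error in the counterfactual predictors therefore has Euclidean norm at most $C\|\check\eta-\eta\|$. The absolute errors in the link probabilities sum to at most $C\Delta\|\check\eta-\eta\|$, whose mean is at most $Cn\sqrt\Delta$.

\medskip\noindent\textit{Part (a), lower bound.} Fix $\gamma$ and a small constant $\delta\in(0,1/4]$. For signs $s=(s_g)$, take
\begin{equation}\label{eq:cube}
\beta_j=0,\qquad \alpha_i=\log\frac{3\Delta}{4n}+\frac{\delta s_g}{\sqrt{n_g\Delta}}\quad(i\in g).
\end{equation}
These parameters lie in $\Theta(\Delta)$. Changing one sign gives a Kullback--Leibler divergence of at most $C\delta^2$. Let $F_g$ count the links sent by group $g$. Then $\wt PF_g$ depends only on $s_g$, and its two values differ by at least $c\delta\sqrt{n_g\Delta}$. Every sum $\sum_g\pm F_g$ belongs to $\cF$, so $W(\wh P,\wt P)\ge\sum_g|\wh PF_g-\wt PF_g|$. Assouad's argument, which tests each sign separately, gives the bound.

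\medskip\noindent\textit{Part (b).} We choose small constants $h$ and $c_1$, then a large $\Delta_0$ and a small $c_0$. If $\Delta\le\Delta_0$ or $\Delta\ge n^{c_0}$, the claim follows from the lower bound in (a), which did not use \eqref{eq:design}. Otherwise put $r=\lfloor c_1\min(\Delta,\log n)\rfloor$, which we may assume to be large.

Use the given $\gamma$, with $\beta_j=0$ and $e^{\alpha_i}=z_i/n$ for $z_i\in[\Delta/2,\Delta]$. Let $\rho_i=n^{-1}\sum_{j\ne i}e^{Z_{ij}^\top\gamma}$, define $\wt\rho_i$ likewise, and put $t_i=\wt\rho_i/\rho_i\le B^2$. The observed and counterfactual out-degrees of $i$ are within $C\Delta^2/n$ in total variation of $\Poi(z_i\rho_i)$ and $\Poi(t_iz_i\rho_i)$, respectively. Let $n_1=\lfloor cn/\Delta^2\rfloor$ with $c$ small. By the pigeonhole principle, there are $2n_1$ nodes with $t_i\ge1+\kappa$ and $\bar\rho/(1+h)\le\wt\rho_i\le\bar\rho$, for a common $\bar\rho\in[1/(2B),B]$.

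For these nodes, put $\lambda_i=\rho_i\Delta/2$ and $h_i=h\sqrt{\lambda_i/r}$. Let $\sigma_i$ be the signed measure with mass $(-1)^{r-k}\binom rk$ at $\lambda_i+kh_i$, for $0\le k\le r$. For small $c_1$ we have $r\le\lambda_i$, so its support lies in $[\lambda_i,2\lambda_i]$, the range of $z_i\rho_i$. We compare the effects of $\sigma_i$ before and after the intervention.

Let $p_\lambda$ be the Poisson mass function, and let $\|\phi\|_*^2=\sum_x\phi(x)^2/p_{\lambda_i}(x)$. The corresponding inner product of $p_{\lambda_i+a}$ and $p_{\lambda_i+a'}$ is $e^{aa'/\lambda_i}$. Differentiate $r$ times in each variable. For $0\le a\le rh_i$, we obtain
\[
\|\partial_a^rp_{\lambda_i+a}\|_*^2=\frac{r!}{\lambda_i^r}\sum_{k\ge0}\binom{r+k}k\frac{(a^2/\lambda_i)^k}{k!}\le\frac{r!}{\lambda_i^r}\,\frac{e^{rh}}{(1-h)^{r+1}},
\]
because $a^2/\lambda_i\le rh^2$ and $(rh^2)^k/k!\le h^ke^{rh}$. An $r$th difference is an integral of the $r$th derivative over $[0,h_i]^r$. Stirling's bound therefore gives
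\begin{equation}\label{eq:before}
\Big\|\int p_\lambda\,d\sigma_i\Big\|_*\le\chi:=2r^{1/4}h^re^{-r/2+Chr}.
\end{equation}
Next choose $\omega\in\R$ such that $\vartheta=e^{\mathrm i\omega}-1$ has $|\vartheta|^2=2r/(\bar\rho\Delta)$, which is possible for small $c_1$. Then $\mathrm{Re}\,\vartheta=-|\vartheta|^2/2$ and $r/(1+h)\le t_i\lambda_i|\vartheta|^2\le r$. Using $|e^\zeta-1|\ge|\zeta|(1-|\zeta|)$ for $|\zeta|\le1$, we get, for small $h$ and large $r$,
\begin{equation}\label{eq:after}
\Big|\int e^{t_i\lambda\vartheta}d\sigma_i\Big|=e^{-t_i\lambda_i|\vartheta|^2/2}\,|e^{t_ih_i\vartheta}-1|^r\ge t_i^{r/2}h^re^{-r/2-Chr}\ge(1+\kappa)^{r/4}\chi.
\end{equation}
We can keep $n_1$ of the nodes so that either all the real parts or all the imaginary parts of these integrals have modulus at least half this bound. Change the signs of the $\sigma_i$ to make these parts positive. Accordingly, let $f\in\cF$ be $\frac12\sum_i\cos(\omega d_i)$ or $\frac12\sum_i\sin(\omega d_i)$.

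Now define two priors. For the $n_1$ retained nodes, the values $z_i\rho_i$ are independent with distributions
\[
\tfrac12\delta_{\lambda_i}+2^{-r-1}|\sigma_i|\pm\frac{\sigma_i}{20\chi\sqrt{n_1}},
\]
where $\delta_{\lambda_i}$ is a point mass. All other nodes have $z_i=\Delta$. These are probability distributions for small $c_1$ and $c_0$, since $\chi\ge(h/2)^r$ and $n_1\ge\sqrt n$.

By \eqref{eq:before}, the two Poisson mixtures for one node have chi-squared divergence at most $0.02/n_1$. Their products are within $0.1$ in total variation, and the Poisson approximation adds at most $Cn_1\Delta^2/n\le0.1$. The rows of $A$ are independent, and the distribution of row $i$ given $d_i$ does not involve $\alpha_i$. The two marginal distributions of $A$ are therefore within $0.2$ in total variation.

On the other hand, $e^{t_i\lambda\vartheta}$ is the characteristic function of $\Poi(t_i\lambda)$ at $\omega$. By \eqref{eq:after}, the two prior means of $\wt Pf$ differ by at least $\sqrt{n_1}(1+\kappa)^{r/4}/40-1$. Under each prior, $\wt Pf$ has standard deviation at most $\sqrt{n_1}$. Chebyshev's inequality and the method of two fuzzy hypotheses yield
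\[
R_n(\Delta)\ge c\sqrt n\,(1+\kappa)^{r/4}/\Delta.
\]
For large $\Delta_0$ and small $c_0$ we have $\Delta\le(1+\kappa)^{r/8}$, which proves (b).

\medskip\noindent\textit{Part (c).} It suffices to take $G=1$, since refining the partition increases $W$. We choose a small constant $\delta$ and then a small constant $\epsilon$.

Draw the $Z_{ij}$ as independent uniform signs. A permutation $\tau$ that moves at least $\epsilon n$ nodes moves at least $\epsilon n(n-1)$ ordered pairs. Its cycles on pairs contain at least a third as many disjoint couples $\{e,\tau e\}$. By Bernstein's inequality and a union bound, with probability tending to one, every such $\tau$ has $Z_{ij}\ne Z_{\tau(i)\tau(j)}$ for at least $\epsilon n^2/10$ pairs. Also, $n^{-4}\sum Z_{ij,i'j'}^2\to4$ in probability. Fix covariates that have the first property and satisfy \eqref{eq:design}.

For $s\in\{-1,1\}^n$, let $P_s$ be the model with $\gamma=1$, $\beta_j=0$ and $\alpha_i=\log\{3\Delta/(4n)\}+\delta s_i/\sqrt\Delta$. By the Gilbert--Varshamov bound, there are $e^{cn}$ sign vectors at pairwise Hamming distance at least $n/4$. Their Kullback--Leibler divergences are at most $C\delta^2n$. By Fano's inequality, it remains to prove $W(P_s,P_{s'})\ge c\delta n\sqrt\Delta$ for any two of them. Take any coupling of $A\sim P_s$ and $A'\sim P_{s'}$. We bound the number of edits in \eqref{eq:W} for every $\tau$.

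Suppose first that $\tau$ moves at least $\epsilon n$ nodes. Put $L_\tau(A)=\sum a_{ij}Z_{\tau(i)\tau(j)}$. When $\delta=0$, the link probabilities have the form $p_0+p_1Z_{ij}$ with $p_1\ge c\Delta/n$, so $\E L_{\mathrm{id}}-\E L_\tau\ge c\epsilon n\Delta$. The perturbation $\delta s$ shifts each mean by at most $Cn\sqrt\Delta$. By Bernstein's inequality and a union bound over all permutations, with probability tending to one, all $L_\tau(A)$ and $L_\tau(A')$ are within $Cn\sqrt{\Delta\log n}$ of their means. On this event,
\[
\sum|a_{ij}-a'_{\tau(i)\tau(j)}|\ge L_{\mathrm{id}}(A')-L_\tau(A)\ge c\epsilon n\Delta-Cn\sqrt{\Delta\log n}\ge n\sqrt\Delta,
\]
provided that $\Delta\ge C\epsilon^{-2}\log n$.

Suppose next that $\tau$ moves fewer than $\epsilon n$ nodes. Counting edits in the rows of its fixed points gives
\[
\sum|a_{ij}-a'_{\tau(i)\tau(j)}|\ge\sum_{i:\,s_i\ne s_i'}s_i(d_i-d_i')-\sqrt{\epsilon n}\,\|d-d'\|.
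\]
The first sum on the right has mean at least $c\delta n\sqrt\Delta$ and standard deviation at most $C\sqrt{n\Delta}$, under any coupling. Also $\E\|d-d'\|^2\le Cn\Delta$. If $\epsilon$ is a small multiple of $\delta^2$, the right side is at least $c\delta n\sqrt\Delta$ with probability at least $3/4$.

Together, the two cases show that with probability at least $1/2$, every $\tau$ requires at least $c\delta n\sqrt\Delta$ edits. By \eqref{eq:W}, this proves (c). \qed

\end{document}
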